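# Self-Normalized Multiple Importance Sampling: Sharp Limits of the Variance Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple importance sampling schemes are usually ranked by the variance of their unnormalized estimators. Elvira, Martino, Luengo and Bugallo proved such a ranking and suggested that it carries over to self-normalized estimators. We determine how far this is true for their four basic schemes, with $N\ge2$ fixed positive proposal densities, $M=kN$ samples and no moment conditions on the weights. Drawing exactly $k$ samples from each proposal, instead of drawing independently from their mixture, can increase the mean squared error (MSE), but always by a factor smaller than $e$. We find the exact worst factor for every $N$ and $k$. It tends to $e$ when $k=1$ and $N\to\infty$, and to $2/\sqrt e$ when $k\to\infty$. The bound $e$ extends to every fixed-size strongly Rayleigh selection of the proposals. Mixture weights have no such protection. Their worst loss against standard weights is $(1+o(1))M(N-1)^2/4$ under independent sampling as $M\to\infty$, and is unbounded under deterministic sampling. If the MSE is maximized over test functions with values in $[0,1]$, the latter loss has exact order $\min\{N^2,\sqrt M\}$. Deleting the heaviest sample reduces it to at most $36$.

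## 1. Introduction

Importance sampling (IS) approximates a target distribution by weighted draws from a proposal. Multiple importance sampling (MIS) uses several proposals, and this raises two choices (Veach and Guibas, 1995; Hesterberg, 1995; Owen and Zhou, 2000). The proposal behind each draw may be selected at random or deterministically. The draw may then be weighted against that proposal or against the whole mixture.

Elvira et al. (2019) placed these choices in one framework. Their Theorem 6.1 shows that neither deterministic selection nor mixture weighting can increase the variance of the unnormalized estimator. Mukerjee and Elvira (2022) extended the comparison to further schemes, again without normalization. In Bayesian problems, however, the normalizing constant is typically unknown, and the weights are divided by their sum. Elvira et al. (2019, Section 6) noted that their analysis does not cover this estimator. They hypothesized that it generally inherits the ranking, and supported this by simulation.

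The finite-sample theory of self-normalized IS bounds the error of one estimator in terms of moments or tails of its weights (Agapiou et al., 2017; Chatterjee and Diaconis, 2018; Deligiannidis et al., 2024; Block and Shetty, 2026). Such bounds do not order the actual errors of two schemes on the same problem. We know of no earlier result that determines how large their ratio can be.

In this paper, we show that every link of the ranking fails after self-normalization, and we measure each failure. The two choices behave very differently. Deterministic selection loses at most a universal factor, whose best value is $e$. Mixture weighting can lose an arbitrarily large factor. It can also lose a polynomial factor when each scheme is judged by its worst bounded test function, and we give a simple repair for that case.

Section 2 fixes the setting. Sections 3 and 4 treat sampling and weighting, with a Gaussian running example. Section 5 considers many test functions at once, and Section 6 concludes. The proofs are in the appendices.

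## 2. Problem Statement and Background

A *problem* consists of a target density $\pi$, proposal densities $q_1,\dots,q_N$, and a $\pi$-integrable function $g$. All the densities are strictly positive on a common domain in $\mathbb R^d$. We write $\pi(f)=\int f\pi$, and similarly for other densities and measures. The goal is to estimate $I=\pi(g)$. Self-normalized estimators do not depend on the scale of $\pi$, so we take it to be normalized.

### 2.1 The schemes

Let $N\ge2$, $k\ge1$, $M=kN$ and $\psi=N^{-1}\sum_jq_j$. Each scheme selects indexes $j_1,\dots,j_M$ and, given them, draws $x_n\sim q_{j_n}$ independently. Table 1 uses the labels of Elvira et al. (2019).

**Table 1.** The four basic schemes.

| Scheme | Indexes | Weight $w_n$ |
|---|---|---|
| R1 | independent and uniform | $\pi(x_n)/q_{j_n}(x_n)$ |
| R3 | independent and uniform | $\pi(x_n)/\psi(x_n)$ |
| N1 | each index exactly $k$ times | $\pi(x_n)/q_{j_n}(x_n)$ |
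| N3 | each index exactly $k$ times | $\pi(x_n)/\psi(x_n)$ |

For $\hat I=M^{-1}\sum_nw_ng(x_n)$, the known ranking is

$$
\mathrm{Var}(\hat I_{\rm N3})\le \mathrm{Var}(\hat I_{\rm R3})\le \mathrm{Var}(\hat I_{\rm R1})=\mathrm{Var}(\hat I_{\rm N1}).\tag{2.1}
$$

### 2.2 Comparing self-normalized estimators

For a scheme A and a real number $c$, put

$$
\tilde I_{\rm A}=\frac{\sum_nw_ng(x_n)}{\sum_nw_n},\qquad D_c({\rm A})=\mathrm E(\tilde I_{\rm A}-c)^2\in[0,\infty].
$$

The MSE is $D_I$, and the variance is $\inf_cD_c$. For fixed $N$ and $k$, let $\rho({\rm A},{\rm B})$ be the smallest constant such that

$$
\mathrm{MSE}(\tilde I_{\rm A})\le\rho({\rm A},{\rm B})\,\mathrm{MSE}(\tilde I_{\rm B})\quad\text{for every problem}.
$$

We set $\rho=\infty$ if there is no such constant.

**Remark 2.1.** Fix a problem in which $\hat I$ has finite variance for the test function $g-I$. That variance governs the central limit theorem for $\tilde I$, so (2.1) does rank the asymptotic variances. In contrast, $\rho$ is a supremum over problems at a given sample size. Our examples therefore depend on $M$.

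## 3. Sampling in Self-Normalized MIS

### 3.1 Deterministic selection of the proposals

Define

$$
C(N,k)=\sup\Bigg\{\Big(\prod_{j=1}^N\ell_j\Big)^k\Big[1+k\sum_{j=1}^N\Big(\frac1{\ell_j}-1\Big)\Big]:\ \ell_j>0,\ \sum_{j=1}^N\ell_j=N\Bigg\}.\tag{3.1}
$$

**Theorem 3.1.** *For all $N\ge2$ and $k\ge1$,*

$$
\rho({\rm N3},{\rm R3})=\rho({\rm N1},{\rm R1})=C(N,k).
$$

*The same holds with the variance in place of the MSE. Moreover,*

$$
C(N,1)=\Big(1+\frac1{N-1}\Big)^{N-1},\qquad C(2,k)=2\Big(1-\frac1{2k-1}\Big)^{k-1},\qquad \frac2{\sqrt e}<C(N,k)<e,
$$

*where $0^0=1$. As $k\to\infty$, $C(N,k)\to2/\sqrt e$ uniformly in $N$.*

***Proof:*** See Appendices B.1 and B.2. ∎

For comparison, conditioning R3 on using every proposal once gives the bound $N^N/N!$ when $k=1$, which grows exponentially. The theorem replaces it by $e$. It also shows that a loss of about 21% remains possible at every sample size.

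### 3.2 Other selection mechanisms

Elvira et al. (2019, Appendix B) suggested studying selection mechanisms borrowed from resampling, with unequal mixture weights. For linear statistics, residual and stratified resampling are no worse than multinomial resampling (Douc and Cappé, 2005). We give a self-normalized counterpart for a larger class.

For random indexes $j_1,\dots,j_M$, let

$$
P(z)=\mathrm E\prod_{n=1}^Mz_{j_n},\qquad \alpha_j=\frac1M\sum_{n=1}^M\Pr(j_n=j).
$$

The selection is *strongly Rayleigh* if $P(z)\ne0$ whenever every $z_j$ has positive imaginary part (Borcea et al., 2009). We allow repeated indexes. Independent indexes with arbitrary laws qualify, because $P$ is then a product of linear forms with nonnegative coefficients. This covers residual and stratified resampling. Simple random sampling without replacement, conditional Poisson sampling and Sampford sampling also qualify (Brändén and Jonasson, 2012).

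**Theorem 3.2.** *Let $M\ge2$ be any integer, and let $w_n=w(j_n,x_n)$ for any fixed positive function $w$. Let scheme A use a strongly Rayleigh selection, and let scheme R use $M$ independent indexes with the corresponding law $\alpha$. Then, for every $c$,*

$$
D_c({\rm A})\le\Big(1+\frac1{M-1}\Big)^{M-1}D_c({\rm R}).
$$

*For each $M$, no smaller constant holds for all $N$ and all such selections.*

***Proof:*** See Appendix B.3. ∎

**Remark 3.1.** The variances of the unnormalized estimators do not by themselves give any universal constant. Take $M=N$ and mixture weights. With probability $1/N$, draw all the samples from one uniformly chosen proposal, and otherwise run N3. For every $g$, the variance of $\hat I$ is then exactly that of R3. Yet the ratio of the self-normalized MSE to that of R3 can approach $N^{N-2}$. See Appendix B.4.

### 3.3 Running example

Let

$$
q_1=\mathcal N(\mu,1),\qquad q_2=\dots=q_N=\mathcal N(0,1),\qquad \pi=\omega q_1+(1-\omega)q_2,
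$$

with $0<\omega<1$. Take $g(x)=\operatorname{sign}(x-\mu)\,\mathbf 1\{x>\mu/2\}$, and let $\mu\to\infty$ with $M$ fixed. Then $I\to0$, and $g$ becomes a fair sign on draws from $q_1$ and zero on the other draws. All estimators are bounded, so their limiting laws determine their limiting MSEs.

For $M=N=2$, the normalized weights of N3 tend to $\omega$ and $1-\omega$. Scheme R3 coincides with N3 with probability $1/2$, and draws twice from $q_1$ with probability $1/4$. Hence

$$
\mathrm{MSE}(\tilde I_{\rm N3})\to\omega^2,\qquad \mathrm{MSE}(\tilde I_{\rm R3})\to\frac{\omega^2}2+\frac18 .
$$

The ranking is reversed for large $\mu$ whenever $\omega>1/2$.

## 4. Weighting in Self-Normalized MIS

### 4.1 Mixture weights and standard weights

Under R1, the conditional mean of a weight given its sample is the weight of R3. This Rao–Blackwellization improves a sum, but it need not improve a ratio.

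**Theorem 4.1.** *For all $N\ge2$ and $k\ge1$,*

$$
\rho({\rm N3},{\rm N1})=\rho({\rm R3},{\rm N1})=\rho({\rm R1},{\rm N1})=\infty,
$$

*whereas*

$$
\rho({\rm R3},{\rm R1})\le\tfrac14\big[(N-1)\sqrt M+N+1\big]^2 .
$$

*As $M\to\infty$, uniformly in $N$,*

$$
\rho({\rm R3},{\rm R1})=(1+o(1))\,\frac{M(N-1)^2}{4}.
$$

*All these statements also hold with the variance in place of the MSE.*

***Proof:*** See Appendix C. ∎

Table 2 summarizes what becomes of (2.1).

**Table 2.** Worst ratio of the MSE of A to that of B.

| A | B | Unnormalized | Self-normalized |
|---|---|---|---|
| N3 | R3 | 1 | $C(N,k)$ |
| N1 | R1 | 1 | $C(N,k)$ |
| R3 | R1 | 1 | $(1+o(1))M(N-1)^2/4$ |
| N3, R3 or R1 | N1 | 1 | $\infty$ |

### 4.2 Running example

The extremal examples in the appendices rely on rare events, but large reversals also occur without them. In Section 3.3, take any $N$ and $k$ and put $\omega=1/N$, so that the mixture equals the target.

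Under N3, each draw from $q_1$ has normalized weight $1/M$. Under N1, the unnormalized weights tend to $1/N$ for those draws and to $(N-1)/N$ for the others. Therefore

$$
\mathrm{MSE}(\tilde I_{\rm N3})\to\frac1{kN^2},\qquad \mathrm{MSE}(\tilde I_{\rm N1})\to\frac1{k\,[1+(N-1)^2]^2}.
$$

The ratio is $25/9$ for $N=3$ and grows like $N^2$. Scheme N1 underweights the isolated mode, which for this $g$ removes noise without adding bias in the limit.

## 5. Applying the Schemes to Many Test Functions

The last example favors N1 through the choice of $g$. A weighted sample is often meant to serve many test functions, so we now use the uniform risk

$$
\mathcal R({\rm A})=\sup_{0\le g\le1}\mathrm{MSE}(\tilde I_{\rm A}).
$$

Up to scaling, this is the criterion of Agapiou et al. (2017).

### 5.1 The loss in uniform risk

**Theorem 5.1.** *For all $N\ge2$ and $k\ge1$,*

$$
\frac1{168}\min\{N^2,\sqrt M\}\le\sup_{\pi,q_1,\dots,q_N}\frac{\mathcal R({\rm N3})}{\mathcal R({\rm N1})}\le13\min\{N^2,\sqrt M\}.
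$$

***Proof:*** See Appendix D. ∎

With one sample per proposal, the worst loss thus has order $\sqrt N$.

### 5.2 Deleting the heaviest sample

In the example behind Theorem 5.1, a single draw occasionally takes half of the total weight. Let ${\rm N3}^\circ$ be the scheme that runs N3, deletes one sample of largest weight, and normalizes the remaining weights.

We compare it with all *linear rules* $\sum_{n=1}^M\bar w_ng(x_n)$. By this we mean that the points are almost surely distinct, the average of their marginal densities is $\psi$, and the joint law of the points and weights does not depend on $g$. The real weights may depend on the whole sample and on full knowledge of $\pi$. The class contains all six schemes of Elvira et al. (2019), normalized or not. The uniform risk of a rule is defined as above.

**Theorem 5.2.** *For every target, every set of proposals and every linear rule A,*

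$$
\mathcal R({\rm N3}^\circ)\le36\,\mathcal R({\rm A}).
$$

***Proof:*** See Appendix D. ∎

Removing extreme terms from a sum is classical (Mori, 1976), and reducing large importance weights is well established (Ionides, 2008; Koblents and Míguez, 2015). Orenstein (2018) gives a guarantee relative to a family of winsorization levels. Theorem 5.2 needs no threshold, and it compares with every linear rule on the same target and proposals.

### 5.3 Guidelines

With either choice of weights, deterministic selection remains safe up to the factor $e$. Mixture weights keep their asymptotic advantage, but they carry no comparable finite-sample guarantee. When uniform accuracy over bounded functions is the goal, ${\rm N3}^\circ$ restores a constant-factor guarantee. We do not claim that it improves on N3 in every problem.

## 6. Conclusions

Self-normalization affects the two steps of MIS differently. The comparison of sampling mechanisms survives with a sharp constant below $e$, even for strongly Rayleigh selections. The comparison of weights does not survive with any universal constant. We have not determined the corresponding constants for the schemes R2 and N2 or for adaptive proposals, and the numerical constants in Section 5 are not optimized.

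## Appendix A: Two preliminary tools

### A.1 Removing the denominator

We use the standard identity $S^{-2}=\int_0^\infty te^{-tS}dt$ for $S>0$ (see Cressie et al., 1981). By Tonelli's theorem,

$$
D_c=\int_0^\infty t\,G(t)\,dt,\qquad G=\mathrm E\Big[\Big(\sum_na_n\Big)^2\prod_nb_n\Big],\tag{A.1}
$$

where $a_n=w_n(g(x_n)-c)$ and $b_n=e^{-tw_n}$. The upper bounds in Appendices B and C compare $G$ at each $t$ and $c$. They therefore apply to both the MSE and the variance.

### A.2 Examples on finitely many cells

A *cell example* is defined on finitely many disjoint unit intervals, with indicators $\mathbf 1_0,\mathbf 1_1,\dots$. The functions $\pi$, $q_j$ and $g$ are constant on each cell. We require $\pi,\psi>0$, but individual proposals may vanish. The schemes are still well defined.

**Proposition A.1.** *Suppose that the MSE, or the variance, of A is at most $K<\infty$ times that of B for every problem. Then $D_c({\rm A})\le KD_c({\rm B})$ for every cell example and every $c$.*

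***Proof:*** Replace $q_j$ by the positive density $(1-\delta)q_j+\delta\psi$. The new and old samples can be coupled to agree with probability at least $1-M\delta$. On that event the weights take finitely many values, which converge as $\delta\to0$. The first two moments of the estimators therefore converge, uniformly over measurable test functions with a common bound. So the assumed inequality extends to cell examples.

Now add a new cell, with indicator $\mathbf 1_*$, on which $g=c$. Use the proposals $\eta q_j+(1-\eta)\mathbf 1_*$ and the target $\varepsilon\pi+(1-\varepsilon)\mathbf 1_*$. With probability $\eta^M$ no sample falls in the new cell, and given this event the estimator has its original law. Otherwise the estimator tends to $c$ as $\varepsilon\to0$. The true integral also tends to $c$. Thus

$$
\mathrm{MSE}\to\eta^MD_c,\qquad \mathrm{Var}\to\eta^MD_c-\eta^{2M}(\mathrm E\tilde I-c)^2,
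$$

where the right-hand sides refer to the original example. Divide by $\eta^M$ and let $\eta\to0$. ∎

## Appendix B: Analysis of the sampling step

Write $\Gamma(\ell)=k\sum_j\ell_j^{-1}-(M-1)$ for the square bracket in (3.1). Since $\sum_j\ell_j=N$,

$$
\Gamma(\ell)=1+k\sum_j\frac{(\ell_j-1)^2}{\ell_j}\ge1.\tag{B.1}
$$

### B.1 The constant

**Proposition B.1.** *The values, bounds and limit of $C(N,k)$ in Theorem 3.1 hold. In addition, for every $\ell$ in (3.1) and every $i$,*

$$
\frac1{\ell_i}\prod_j\ell_j^k\le C(N,k).\tag{B.2}
$$

***Proof:*** *The case $k=1$.* The objective is the polynomial $\sum_i\prod_{j\ne i}\ell_j-(N-1)\prod_j\ell_j$. We maximize it over the closed simplex by the symmetrization argument of Hoeffding (1956). If two coordinates vary with a fixed sum, the polynomial is affine in their product. At an interior maximizer with two unequal coordinates, this affine function must be constant, so there is also a maximizer on the boundary.

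At the center the value is $1$. On the boundary it is a product of $N-1$ nonnegative numbers with sum $N$, whose maximum is $(N/(N-1))^{N-1}$. This gives $C(N,1)$. The arithmetic–geometric mean inequality then gives (B.2) for $k=1$.

*Inequality (B.2) for $k\ge2$.* The left-hand side vanishes on the boundary. At its maximizer, the Lagrange conditions give $(k-1)/\ell_i=k/\ell_j=(M-1)/N$ for $j\ne i$. Hence $\Gamma(\ell)=1/\ell_i$ there, and the maximum is one of the values in (3.1).

*The case $N=2$.* With $y=\ell_1\ell_2\in(0,1]$, the objective is $2ky^{k-1}-(2k-1)y^k$. Its supremum is the value at $y=(2k-2)/(2k-1)$, which gives $C(2,k)$.

*The bounds.* Setting $\ell_3=\dots=\ell_N=1$ shows that $C(N,k)\ge C(2,k)>2/\sqrt e$. Repeating each coordinate $k$ times shows that $C(N,k)\le C(M,1)<e$.

*The limit.* Put $\Lambda=-\sum_j\log\ell_j=\sum_j(\ell_j-1-\log\ell_j)$. For $y>0$,

$$
y-1-\log y=\int_1^y\frac{u-1}{u}\,du\ge\frac{(y-1)^2}{2\max\{y,1\}}.
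$$

By (B.1), $\Gamma\le1+2k\Lambda/\ell_{\min}$. The same inequality gives $-\log\ell_{\min}\le\Lambda+1-\ell_{\min}\le\Lambda+\sqrt{2\Lambda}$. With $s=k\Lambda$, we obtain

$$
C(N,k)\le\sup_{s\ge0}\,e^{-s}\Big[1+2s\exp\big(s/k+\sqrt{2s/k}\big)\Big].
$$

These functions of $s$ decrease with $k$, vanish at infinity for $k\ge2$, and converge locally uniformly to $e^{-s}(1+2s)$. Their suprema therefore tend to its maximum, $2/\sqrt e$. ∎

### B.2 Proof of Theorem 3.1

**Proposition B.2.** *Consider $N$ laws for a pair $(a,b)$, with $b$ positive and bounded. Let $G_{\rm N}$ be the expectation $G$ in (A.1) for $k$ independent draws from each law. Let $G_{\rm R}$ be that for $M$ independent draws from their average. Then $G_{\rm N}\le C(N,k)G_{\rm R}$.*

***Proof:*** List the laws with repetition as $n=1,\dots,M$. Let $L_n=\mathrm Eb_n$, let $\bar L$ be the average of the $L_n$, and put $\ell_n=L_n/\bar L$. Tilt the $n$th law by $b_n/L_n$. The tilted average law is then the mixture of these laws with proportions $\ell_n/M$.

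If $a$ has an infinite second moment under one of the tilted laws, then $G_{\rm R}=\infty$ and there is nothing to prove. Otherwise, let $m_n$ and $s_n^2$ be its tilted means and variances. By independence,

$$
G_{\rm N}=\bar L^M\Big(\prod_n\ell_n\Big)\Big[\Big(\sum_nm_n\Big)^2+\sum_ns_n^2\Big],\qquad
G_{\rm R}=\bar L^M\Big[Q(m,m)+\sum_n\ell_ns_n^2\Big],
$$

where $Q$ is the inner product

$$
Q(m,v)=\sum_n\ell_nm_nv_n+\frac{M-1}M\Big(\sum_n\ell_nm_n\Big)\Big(\sum_n\ell_nv_n\Big).
$$

Choose

$$
v_n=\frac1{\ell_n}-\frac{M-1}M.\tag{B.3}
$$

Then $\sum_n\ell_nv_n=1$, so $Q(m,v)=\sum_nm_n$ and $Q(v,v)=\sum_nv_n=\Gamma$. The Cauchy–Schwarz inequality gives $(\sum_nm_n)^2\le\Gamma\,Q(m,m)$. The term involving the means is thus controlled by (3.1). The terms involving the variances are controlled by (B.2). ∎

***Proof of Theorem 3.1.*** Proposition B.2 and (A.1) give both upper bounds.

For sharpness, fix $\ell$ in (3.1) and $0<\eta<1/N$. Consider the cell example

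$$
q_j=\eta\ell_j\mathbf 1_j+(1-\eta\ell_j)\mathbf 1_0,\qquad
\pi=\frac\varepsilon N\sum_{j=1}^N\ell_j\mathbf 1_j+(1-\varepsilon)\mathbf 1_0,\qquad
g=\sum_{j=1}^Nv_j\mathbf 1_j,
$$

with $v_j$ as in (B.3). Under either weighting, all samples outside cell $0$ have equal weights. If some sample falls in cell $0$, the estimator tends to zero as $\varepsilon\to0$. Otherwise it is the plain average of the values of $g$. Hence

$$
D_0({\rm N1}),\,D_0({\rm N3})\to\eta^M\Big(\prod_j\ell_j^k\Big)\frac{\Gamma^2}{M^2},\qquad
D_0({\rm R1}),\,D_0({\rm R3})\to\eta^M\frac{Q(v,v)}{M^2}=\eta^M\frac{\Gamma}{M^2}.
$$

The ratio is the objective in (3.1). Propositions A.1 and B.1 complete the proof. ∎

### B.3 Proof of Theorem 3.2

The idea is to dominate the selection, separately at each $t$, by one with independent indexes.

Let $\mathbf e=(1,\dots,1)$. The polynomial $P$ is homogeneous of degree $M$, has nonnegative coefficients, and satisfies $P(\mathbf e)=1$. For real $z$, the strongly Rayleigh property and complex conjugation rule out nonreal roots of $s\mapsto P(z+s\mathbf e)$. We can therefore write

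$$
P(z+s\mathbf e)=\prod_{n=1}^M(s+\lambda_n(z)),\qquad\lambda_1(z)\le\dots\le\lambda_M(z).
$$

Each $\lambda_n$ is positively homogeneous of degree one, is positive when all $z_j>0$, and satisfies $\lambda_n(z+s\mathbf e)=\lambda_n(z)+s$. Comparing coefficients gives $\sum_n\lambda_n(z)=M\alpha\cdot z$.

We use two known facts about homogeneous polynomials with such a real factorization, which are called hyperbolic.

1. If $\lambda_1(v)>0$, then $\lambda_n(z+v)>\lambda_n(z)$ for all $n$ and $z$. This is Gårding's monotonicity theorem (Harvey and Lawson, 2009, Theorem 2.15).
2. For each $r$, the sum of the $r$ largest $\lambda_n$ is convex (Bauschke et al., 2001). Equivalently, each $\sigma_r=\lambda_1+\dots+\lambda_r$ is concave.

The next statement is a local analogue of Hadamard's determinant inequality.

**Proposition B.3.** *For almost every $L\in(0,\infty)^N$, there are probability vectors $p_1,\dots,p_M$ with sum $M\alpha$ such that*

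$$
P(z)\le P^*(z):=\prod_{n=1}^M(p_n\cdot z)
$$

*for all $z$ near $L$, with equality at $L$.*

***Proof:*** Concave functions are differentiable almost everywhere. Take $L$ at which all the $\sigma_r$, and hence all the $\lambda_n$, are differentiable. Put $p_n=\nabla\lambda_n(L)$. Fact 1 gives $p_n\ge0$. The elementary properties above give

$$
p_n\cdot\mathbf e=1,\qquad p_n\cdot L=\lambda_n(L),\qquad\sum_np_n=M\alpha .
$$

In particular, $P^*(L)=P(L)$.

If $\lambda_n(L)=\lambda_{n+1}(L)$, then the nonnegative function $\lambda_{n+1}-\lambda_n$ has a minimum at $L$, so $p_n=p_{n+1}$. It follows that, for $z$ near $L$, the numbers $y_n=p_n\cdot z$ are positive and nondecreasing in $n$.

By concavity, the partial sums $d_r=\sum_{n\le r}(y_n-\lambda_n(z))$ are nonnegative, and $d_M=0$. Summation by parts gives

$$
\log\frac{P^*(z)}{P(z)}\ge\sum_{n=1}^M\frac{y_n-\lambda_n(z)}{y_n}=\sum_{r=1}^{M-1}\Big(\frac1{y_r}-\frac1{y_{r+1}}\Big)d_r\ge0.\qquad∎
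$$

***Proof of Theorem 3.2.*** Discard the indexes with $\alpha_j=0$, and fix $t$ and $c$. For each proposal $j$, define $L_j$, $m_j$ and $s_j^2$ as in Proposition B.2. As there, we may assume that they are finite. Put

$$
z_j(\theta)=L_j\big[1+\theta m_j+\tfrac12\theta^2(m_j^2+s_j^2)\big].
$$

Conditioning on the indexes shows that a selection with polynomial $P$ has

$$
G_P=\frac{d^2}{d\theta^2}P(z(\theta))\Big|_{\theta=0}.
$$

This is a polynomial in $(L,m,s)$. We prove $G_P\le C(M,1)G_{\rm R}$ for all values of these variables with $L>0$. Every such value is realized by the pairs $b=L_j$, $a=m_j\pm s_j$, with a fair sign. By continuity, it suffices to consider $L$ as in Proposition B.3.

For such $L$, the function $(P^*-P)(z(\theta))$ has a local minimum at $\theta=0$, so $G_P\le G_{P^*}$. The polynomial $P^*$ describes independent indexes $j_n\sim p_n$. The resulting pairs $(a_n,b_n)$ are independent, and their average law is the one used by R. Proposition B.2, with $M$ laws and one draw from each, gives $G_{P^*}\le C(M,1)G_{\rm R}$.

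The inequality now follows from (A.1). Sharpness follows from Theorem 3.1 with $N=M$. ∎

### B.4 Verification of Remark 3.1

Let $V$ be the variance of $\int g\pi q_j/\psi$ for a uniform index $j$. The conditional variance of $\hat I$ given the indexes has the same mean under both schemes, since each proposal is used once on average. The conditional mean has variance $V/N$ under both. So the variances of $\hat I$ agree.

Now take $q_1=g=\mathbf 1_1$, $q_2=\dots=q_N=\mathbf 1_0$ and $\pi=\varepsilon\mathbf 1_1+(1-\varepsilon)\mathbf 1_0$. As $\varepsilon\to0$, the MSE tends to the probability that every sample comes from $q_1$. This is $N^{-2}$ for the modified scheme and $N^{-N}$ for R3. The proposals can be made positive as in Proposition A.1. ∎

## Appendix C: Analysis of the weighting step

**Proposition C.1.** *For every problem and every $c$,*

$$
D_c({\rm R3})\le\tfrac14\big[(N-1)\sqrt M+N+1\big]^2D_c({\rm R1}).
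$$

***Proof:*** Under R1, a sample $x$ has density $\psi$, and its index equals $j$ with conditional probability $q_j(x)/(N\psi(x))$. Let $W$ be its weight, and let $w=\pi(x)/\psi(x)$. Then $\mathrm E[W\mid x]=w$ and $W\ge w/N$. Fix $t$ and put

$$
\beta(x)=\mathrm E[e^{-tW}\mid x],\qquad w^*(x)=\frac{\mathrm E[We^{-tW}\mid x]}{\beta(x)} .
$$

Jensen's inequality gives $\beta\ge e^{-tw}$. Since $e^{-tW}$ decreases in $W$, its conditional covariance with $W$ is nonpositive, so $w/N\le w^*\le w$. Put $y=w^*(g-c)$ and $r=w/w^*\in[1,N]$. Then

$$
G_{\rm R3}\le\mathrm E\Big[\Big(\sum_nr(x_n)y(x_n)\Big)^2\prod_n\beta(x_n)\Big],\qquad
G_{\rm R1}\ge\mathrm E\Big[\Big(\sum_ny(x_n)\Big)^2\prod_n\beta(x_n)\Big].
$$

The second bound is Jensen's inequality for the tilted law of the indexes given the samples.

Let $\nu$ be the density proportional to $\psi\beta$, and define the norm $\|f\|^2=\nu(f^2)+(M-1)\nu(f)^2$. We may assume $\nu(y^2)<\infty$, since otherwise $G_{\rm R1}=\infty$. The two right-hand sides equal $M\psi(\beta)^M$ times $\|ry\|^2$ and $\|y\|^2$, respectively.

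Write $r=\frac{N+1}2+\frac{N-1}2\xi$ with $|\xi|\le1$. Then $\|\xi y\|^2\le M\nu(y^2)\le M\|y\|^2$, and the triangle inequality gives

$$
\|ry\|\le\tfrac12\big[N+1+(N-1)\sqrt M\big]\|y\|.
$$

Now apply (A.1). ∎

**Proposition C.2.** *There are cell examples and values of $c$ for which $D_c({\rm R3})/D_c({\rm R1})=(1+o(1))M(N-1)^2/4$ as $M\to\infty$, uniformly in $N$.*

***Proof:*** Let $q_j=(\mathbf 1_0+\mathbf 1_j)/2$ and $\varepsilon=1/M$. Take $\pi\propto\psi\,(\mathbf 1_0+\varepsilon\sum_{j\ge1}\mathbf 1_j)$ and $g=\varepsilon^{-1}\sum_{j\ge1}\mathbf 1_j$.

Let $Y$ be the fraction of samples outside cell $0$, so that $MY$ is binomial with parameters $M$ and $1/2$. With $h_\delta(y)=y/(1-y+\delta y)$,

$$
\tilde I_{\rm R3}=h_\varepsilon(Y),\qquad\tilde I_{\rm R1}=\frac1Nh_{\varepsilon/N}(Y).
$$

Choose $c=h_{\varepsilon/N}(1/2)/N=(1+o(1))/N$.

Both $h_\varepsilon$ and $h_{\varepsilon/N}$ take values in $[0,M^2]$. The event $|Y-1/2|>M^{-1/4}$ has probability at most $2e^{-2\sqrt M}$, so its contribution is negligible. On the interval $|y-1/2|\le M^{-1/4}$, we have $h_\varepsilon=1+o(1)$ and $h'_{\varepsilon/N}=4+o(1)$ uniformly. Since $\mathrm{Var}(Y)=1/(4M)$,

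$$
D_c({\rm R3})=(1+o(1))\Big(1-\frac1N\Big)^2,\qquad D_c({\rm R1})=(1+o(1))\frac4{N^2M}.\qquad∎
$$

**Proposition C.3.** *For every $N$ and $k$, the ratio $D_0({\rm N3})/D_0({\rm N1})$ is unbounded over cell examples.*

***Proof:*** Take

$$
q_1=(1-\eta)\mathbf 1_0+\eta\mathbf 1_1,\qquad q_2=\dots=q_N=\tfrac12(\mathbf 1_1+\mathbf 1_2),\qquad\pi\propto\mathbf 1_0+\varepsilon(\mathbf 1_1+\mathbf 1_2),
$$

and $g=\mathbf 1_2$. As $\varepsilon\to0$, both estimators tend to zero unless all $k$ draws from $q_1$ fall in cell $1$. Condition on that event, whose probability $\eta^k$ is the same for both schemes.

Under N1, the weights are proportional to $1/\eta$ for those $k$ draws and to $2$ for the others. Hence $\tilde I_{\rm N1}\le2N\eta$.

Under N3, the weight on cell $2$ is at least the weight on cell $1$. Hence $\tilde I_{\rm N3}$ is at least the fraction of samples in cell $2$, whose mean is $(N-1)/(2N)\ge1/4$.

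The limiting ratio is therefore at least $1/(64N^2\eta^2)$. Let $\eta\to0$. ∎

***Proof of Theorem 4.1.*** Propositions C.1, C.2 and A.1 give the claims about $\rho({\rm R3},{\rm R1})$. Propositions C.3 and A.1 give $\rho({\rm N3},{\rm N1})=\infty$. Since $\rho({\rm N3},{\rm R3})$ and $\rho({\rm R3},{\rm R1})$ are finite, both $\rho({\rm R3},{\rm N1})$ and $\rho({\rm R1},{\rm N1})$ must also be infinite. Each step applies equally to variances. ∎

## Appendix D: Analysis of the uniform risk

Let $u=\pi/(M\psi)$ and $u_n=u(x_n)$. For $\tau>0$, define

$$
a=\int_{u\le\tau}u\pi,\qquad p=\int_{u>\tau}\pi,\qquad b=M\int_{u>\tau}\psi,\qquad\varphi=\min\{u/\tau,1\}.
$$

Since $\tau b\le p$,

$$
\pi(\varphi)=\frac a\tau+p,\qquad M\psi(\varphi^2)=\frac a{\tau^2}+b\le\frac{\pi(\varphi)}\tau.\tag{D.1}
$$

### D.1 Lower and upper bounds

The first bound uses Bakhvalov's method of averaging over random signs (see Novak, 1988).

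**Proposition D.1.** *A linear rule with finite uniform risk $\mathcal R$ satisfies, for every $\tau$,*

$$
\mathrm E\sum_n\bar w_n^2\le4\mathcal R,\qquad\pi(\varphi)\le\sqrt{\mathcal R}\,\Big(1+2\sqrt{M\psi(\varphi^2)}\Big).
$$

***Proof:*** Let $\hat\pi=\sum_n\bar w_n\delta_{x_n}$. A function with values $\pm1$ is the difference of two functions with values in $[0,1]$, so its MSE is at most $4\mathcal R$. Assign independent fair signs to the dyadic cubes $\mathcal C$ of a given size. Averaging over the signs gives

$$
\mathrm E\sum_{\mathcal C}\big(\hat\pi(\mathcal C)-\pi(\mathcal C)\big)^2\le4\mathcal R .
$$

As the cubes shrink, they separate the sample points, and the $\pi$-mass of the cube containing each point tends to zero. Fatou's lemma gives the first claim.

For the second claim, the bias at $\varphi$ is at most $\sqrt{\mathcal R}$. By the Cauchy–Schwarz inequality, $\mathrm E\hat\pi(\varphi)\le(4\mathcal R)^{1/2}(M\psi(\varphi^2))^{1/2}$. ∎

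For the upper bounds, fix $0\le g\le1$. For a finite measure $\mu$, put

$$
\Delta(\mu)^2=[(\mu-\pi)(g)]^2+[(\mu-\pi)(1-g)]^2 .
$$

Let $\mu'$ be a nonzero finite positive measure, and let $\gamma=\mu'(g)/\mu'(1)\in[0,1]$. Then $\gamma-I=(\mu'-\pi)(g-\gamma)$. Also, $g-\gamma=(1-\gamma)g-\gamma(1-g)$ and $|g-\gamma|\le1$. Therefore

$$
|\gamma-I|\le\Delta(\mu)+|\mu'-\mu|(1),\tag{D.2}
$$

where the last term is the total variation norm.

**Proposition D.2.** *For every $\tau$,*

$$
\mathcal R({\rm N3})\le a+b+p^2,\qquad\mathcal R({\rm N3}^\circ)\le4(a+p^2).
$$

***Proof:*** Call a sample heavy if $u_n>\tau$. Let $\mu=\sum_nu_n\mathbf 1\{u_n\le\tau\}\delta_{x_n}$, whose mean is $\pi$ restricted to $\{u\le\tau\}$. The squared biases of $\mu(g)$ and $\mu(1-g)$ sum to at most $p^2$. By independence, their variances sum to at most $a$. Thus $\mathrm E\Delta(\mu)^2\le a+p^2$.

If no sample is heavy, N3 normalizes $\mu$, and (D.2) applies with $\mu'=\mu$. The opposite event has probability at most $b$, and the error never exceeds $1$. This proves the first bound.

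For ${\rm N3}^\circ$, let $\mu'$ be $\sum_nu_n\delta_{x_n}$ with its largest atom removed, and put $T=|\mu'-\mu|(1)$. If no sample is heavy, then $T=\max_nu_n$. If the heavy weights are $u_{(1)}\ge\dots\ge u_{(h)}$, then $T=u_{(2)}+\dots+u_{(h)}$, and $u_{(i)}^2\le u_{(1)}u_{(i)}$. In both cases,

$$
T^2\le\sum_nu_n^2\mathbf 1\{u_n\le\tau\}+\sum_{n\ne n'}u_nu_{n'}\mathbf 1\{u_n>\tau,\ u_{n'}>\tau\}.
$$

Independence gives $\mathrm ET^2\le a+p^2$. By (D.2), the MSE is at most $2\mathrm E\Delta(\mu)^2+2\mathrm ET^2\le4(a+p^2)$. ∎

### D.2 Proof of Theorem 5.2

We may assume $\mathcal R({\rm A})<\infty$. As $\tau$ increases from $0$ to $\infty$, the quantity $M\psi(\varphi^2)$ moves continuously from $M\ge2$ to $0$. Choose $\tau$ so that it equals $1$.

Proposition D.1 gives $\pi(\varphi)^2\le9\mathcal R({\rm A})$. By (D.1), both $\tau$ and $p$ are at most $\pi(\varphi)$. Hence

$$
a+p^2=\frac a\tau\,\tau+p^2\le\Big(\frac a\tau+p\Big)\pi(\varphi)=\pi(\varphi)^2\le9\mathcal R({\rm A}).
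$$

Proposition D.2 completes the proof. ∎

### D.3 Proof of Theorem 5.1

*Upper bound.* Take $\tau=1$ and write $\mathcal R=\mathcal R({\rm N1})$. By (D.1), $M\psi(\varphi^2)=a+b\le a+p=\pi(\varphi)\le1$. Proposition D.1 then gives $a+p\le3\sqrt{\mathcal R}$. It also gives $\mathcal R\ge1/(4M)$, because the normalized weights sum to one. Therefore

$$
p^2\le9\mathcal R,\qquad a+b\le3\sqrt{\mathcal R}\le6\sqrt M\,\mathcal R .
$$

For a second bound on $a+b$, let $U_n=\pi(x_n)/(Mq_{j_n}(x_n))$ and $S_n=\sum_{n'\ne n}U_{n'}$. Then $U_n\ge\varphi(x_n)/N$, so the normalized weights of N1 satisfy

$$
\bar w_n=\frac{U_n}{U_n+S_n}\ge\frac{\varphi(x_n)}{1+NS_n}.
$$

The variable $S_n$ is independent of $x_n$, and $\mathrm ES_n\le1$. Jensen's inequality and Proposition D.1 give $(a+b)/(N+1)^2\le\mathrm E\sum_n\bar w_n^2\le4\mathcal R$.

By Proposition D.2,

$$
\mathcal R({\rm N3})\le\big(9+\min\{4(N+1)^2,\,6\sqrt M\}\big)\mathcal R\le13\min\{N^2,\sqrt M\}\,\mathcal R .
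$$

*Lower bound.* Let $\varepsilon=1/(4\sqrt M)$, and take

$$
\pi=(1-\varepsilon)\mathbf 1_0+\varepsilon\mathbf 1_1,\qquad q_1=\Big(1-\frac\varepsilon k\Big)\mathbf 1_0+\frac\varepsilon k\mathbf 1_1,\qquad q_2=\dots=q_N=\mathbf 1_0 .
$$

Then $u=1$ on cell $1$, and $u\le1/M$ on cell $0$. Some sample falls in cell $1$ with probability at least $1-e^{-\varepsilon}\ge\varepsilon/2$. On that event, $g=\mathbf 1_1$ gives $\tilde I_{\rm N3}\ge1/2$, while $I\le1/4$. Hence $\mathcal R({\rm N3})\ge\varepsilon/32$.

Under N1, $U_n=1/N$ on cell $1$, and $U_n\le1/M$ on cell $0$. The measure $\mu=\sum_nU_n\delta_{x_n}$ has mean $\pi$ on cell $0$ and $\pi/N$ on cell $1$. Apply (D.2) with $\mu'=\mu$. For every measurable $0\le g\le1$,

$$
\mathrm{MSE}(\tilde I_{\rm N1})\le\sum_n\mathrm EU_n^2+\varepsilon^2\le\frac1M+\frac\varepsilon{N^2}+\varepsilon^2\le\frac{21\,\varepsilon}{4\min\{N^2,\sqrt M\}}.
$$

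The ratio of the uniform risks is thus at least $\min\{N^2,\sqrt M\}/168$. The first step in the proof of Proposition A.1 makes the proposals positive while changing both uniform risks by arbitrarily little. ∎
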